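# A Calculus Proof of Strong Duality in Complex Quadratic Optimization with Two Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck and Eldar showed that a strictly feasible complex quadratic problem with two quadratic inequality constraints has no duality gap. We give a short proof in which the multipliers are obtained by minimizing a sum of three exponentials. It uses no S-lemma, convexity of quadratic images, matrix decomposition or separation theorem. When the dual is also strictly feasible, we recover their result for real variables from the intermediate value theorem: there is no gap if the Hessian of the Lagrangian at a dual optimum has nullity different from one.

## 1 Introduction

The subject of this note is the pair of problems

$$(Q2P_{\mathbb C})\qquad \min_{z\in\mathbb C^n}\{f_3(z): f_1(z)\ge0,\ f_2(z)\ge0\},$$

$$(Q2P_{\mathbb R})\qquad \min_{x\in\mathbb R^n}\{f_3(x): f_1(x)\ge0,\ f_2(x)\ge0\}.$$

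Here $f_j(z)=z^*A_jz+2\Re(b_j^*z)+c_j$, with $A_j$ Hermitian, $b_j\in\mathbb C^n$ and $c_j\in\mathbb R$. In the second problem all the data are real. No convexity is assumed. The real problem includes the two trust region subproblem of nonlinear programming, and the complex one arises in signal processing.

The real problem can have a duality gap [16]. Beck and Eldar [4, Theorem 2.2] proved that the complex problem has none if it is strictly feasible. Their proof rests on the complex S-lemma of Fradkov and Yakubovich [8], which they quote and which is essentially equivalent to the theorem.

The complete proofs that we know of combine two results. The first is a hidden convexity statement. It may be the convexity of the joint range of three Hermitian forms (see the survey [13]), the rank-one decomposition of Huang and Zhang [10], or a rank reduction in the manner of Pataki [12]. The second is a separation theorem, or semidefinite duality, which produces the multipliers. Recent work on systems of several forms [1, 15] has the same structure.

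We replace both results by one unconstrained minimization. At a minimizer of $e^{q_1}+e^{q_2}+e^{q_3}$, for suitable Hermitian forms $q_j$, the three summands are themselves the multipliers, so their positivity is automatic. Semidefiniteness follows by differentiating along a line. The only tools are compactness and the derivative test at a minimum. The remaining steps, homogenization and division by the multiplier of the objective, are the usual ones.

The ingredients have precedents. Obtaining multipliers from a sum of exponentials is the idea of Hiriart-Urruty's proof of Gordan's theorem on linear inequalities; see [5, Section 2.2]. Second-order conditions are used to bound the number of negative eigenvalues of a Lagrangian Hessian in [16] and, through penalty functions, in [3]. They also yield semidefinite certificates in the Burer–Monteiro method [6]. Removing a cross term by a change of phase is familiar from proofs of the Toeplitz–Hausdorff theorem [9] and from [10]. Our contribution is the proof of Lemma 2.1, which combines these ideas and which we have not found in the literature. The statements proved here are all known.

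Section 2.1 contains the entire proof of strong duality. Section 2.2 derives tightness of the semidefinite relaxation and the optimality conditions when the primal and dual problems are both strictly feasible. Section 3 treats real variables under the same assumption, and the appendix comments on the case of one constraint.

**Notation:** We write $A\succeq0$ ($A\succ0$) if $A$ is positive semidefinite (definite), $\mathcal N(A)$ for the null space of $A$, and $(z;1)$ for the column $z$ with a last entry $1$ appended. The optimal value of a problem $(P)$ is $\operatorname{val}(P)$. Writing min or max does not presuppose attainment. We set

$$M_j=\begin{pmatrix}A_j&b_j\\ b_j^*&c_j\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\0&1\end{pmatrix},$$

so that $f_j(z)=(z;1)^*M_j(z;1)$ and $(z;1)^*E(z;1)=1$.

## 2 Duality and Optimality for $(Q2P_{\mathbb C})$

We first prove a theorem of the alternative for three Hermitian forms and deduce strong duality from it. The other results of the section are then short consequences.

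### 2.1 Strong duality

**Lemma 2.1 (Three Hermitian forms).** *Let $H_1,H_2,H_3$ be Hermitian $N\times N$ matrices such that $\max_j w^*H_jw\ge0$ for every $w\in\mathbb C^N$. Then some convex combination of $H_1,H_2,H_3$ is positive semidefinite.*

**Proof:** Fix $\varepsilon>0$, and put $Q_j=H_j+\varepsilon I$ and $q_j(w)=w^*Q_jw$. Since $\max_jq_j(w)\ge\varepsilon\|w\|^2$, the function

$$\Phi(w)=e^{q_1(w)}+e^{q_2(w)}+e^{q_3(w)}$$

attains its minimum at some $u\in\mathbb C^N$. The numbers $\mu_j=e^{q_j(u)}/\Phi(u)$ are positive and sum to one. With $S=\sum_j\mu_jQ_j$, the equation $\nabla\Phi(u)=0$ reads $Su=0$.

We claim that $v^*Sv\ge0$ for every $v\in\mathbb C^N$. It suffices to prove this when

$$\Re(u^*Q_jv)=0,\qquad j=1,2,3. \tag{1}$$

Indeed, (1) is automatic if $u=0$. Otherwise some $q_j(u)$ is positive, say $q_1(u)$. Subtract a multiple of $u$ from $v$ to make $u^*Q_1v=0$, and then multiply $v$ by a scalar of modulus one to make $u^*Q_2v$ purely imaginary. Neither operation changes $v^*Sv$, because $Su=0$. The third equation in (1) now follows from $\sum_j\mu_ju^*Q_jv=u^*Sv=0$.

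Under (1) we have $q_j(u+\sqrt s\,v)=q_j(u)+s\,q_j(v)$ for $s\ge0$. Hence, as $s\downarrow0$,

$$1\le\frac{\Phi(u+\sqrt s\,v)}{\Phi(u)}=\sum_j\mu_je^{s\,q_j(v)}=1+s\,v^*Sv+O(s^2),$$

which proves the claim.

Thus $\sum_j\mu_jH_j+\varepsilon I\succeq0$. Let $\varepsilon\to0$ along a sequence for which the weights $\mu_j$ converge. $\square$

The Lagrangian dual of $(Q2P_{\mathbb C})$ is

$$(D_{\mathbb C})\qquad\max_{\alpha\ge0,\ \beta\ge0,\ \lambda}\{\lambda: M_3-\lambda E-\alpha M_1-\beta M_2\succeq0\}.$$

The main result is the following theorem, which is [4, Theorem 2.2].

**Theorem 2.1 (Strong duality).** *Assume that $(Q2P_{\mathbb C})$ is strictly feasible, that is, $f_1(\tilde z)>0$ and $f_2(\tilde z)>0$ for some $\tilde z\in\mathbb C^n$.*

1. *If $\operatorname{val}(Q2P_{\mathbb C})$ is finite, then $(D_{\mathbb C})$ has an optimal solution and $\operatorname{val}(D_{\mathbb C})=\operatorname{val}(Q2P_{\mathbb C})$.*
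2. *$(D_{\mathbb C})$ is infeasible exactly when $\operatorname{val}(Q2P_{\mathbb C})=-\infty$.*

**Proof:** Both parts follow once we show that a real number $\lambda$ satisfies $\lambda\le\operatorname{val}(Q2P_{\mathbb C})$ if and only if

$$M_3-\lambda E-\alpha M_1-\beta M_2\succeq0\quad\text{for some }\alpha,\beta\ge0. \tag{2}$$

If (2) holds, then $f_3(z)-\lambda\ge\alpha f_1(z)+\beta f_2(z)\ge0$ for every feasible $z$.

Conversely, let $\lambda\le\operatorname{val}(Q2P_{\mathbb C})$, and take $H_1=-M_1$, $H_2=-M_2$ and $H_3=M_3-\lambda E$. At $w=(z;1)$ these forms have the values $-f_1(z)$, $-f_2(z)$ and $f_3(z)-\lambda$, which are not all negative. The multiples of such vectors are dense in $\mathbb C^{n+1}$, so $\max_jw^*H_jw\ge0$ for all $w$. Lemma 2.1 gives weights $\mu_j\ge0$, with sum one, such that

$$\mu_3(M_3-\lambda E)-\mu_1M_1-\mu_2M_2\succeq0.$$

If $\mu_3$ were zero, this form would be negative at $(\tilde z;1)$. Dividing by $\mu_3$ gives (2). $\square$

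**Remark:** Complex scalars are needed only for the change of phase leading to (1). Lemma 2.1 is false over $\mathbb R$. The forms $x_1x_2$, $x_2x_3$, $x_3x_1$ are never all negative, yet each convex combination has a nonzero matrix with zero diagonal [15, Example 2].

### 2.2 The semidefinite relaxation and optimality conditions

The semidefinite relaxation of $(Q2P_{\mathbb C})$ is the following problem in a Hermitian matrix $Z$:

$$(SDR_{\mathbb C})\qquad\min_{Z\succeq0}\{\operatorname{Tr}(ZM_3):\operatorname{Tr}(ZM_1)\ge0,\ \operatorname{Tr}(ZM_2)\ge0,\ \operatorname{Tr}(ZE)=1\}.$$

Strict feasibility of $(D_{\mathbb C})$ amounts to

$$\tilde A:=A_3-\tilde\alpha A_1-\tilde\beta A_2\succ0\quad\text{for some }\tilde\alpha,\tilde\beta\ge0. \tag{3}$$

The next two statements cover [4, Theorems 2.3–2.5]. We include their standard proofs because Section 3 depends on them.

**Theorem 2.2 (Tightness).** *If $(Q2P_{\mathbb C})$ and $(D_{\mathbb C})$ are strictly feasible, then $(Q2P_{\mathbb C})$, $(D_{\mathbb C})$ and $(SDR_{\mathbb C})$ have optimal solutions and a common optimal value.*

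**Proof:** The feasible set of $(Q2P_{\mathbb C})$ is closed and nonempty. On it, $f_3$ is at least $f_3-\tilde\alpha f_1-\tilde\beta f_2$, which is coercive by (3). So there is a minimizer $\bar z$, and Theorem 2.1 gives a dual optimal solution $(\bar\lambda,\bar\alpha,\bar\beta)$ with $\bar\lambda=f_3(\bar z)$. Every feasible $Z$ satisfies

$$\operatorname{Tr}(ZM_3)-\bar\lambda\ge\operatorname{Tr}\big(Z(M_3-\bar\lambda E-\bar\alpha M_1-\bar\beta M_2)\big)\ge0,$$

and the feasible matrix $(\bar z;1)(\bar z;1)^*$ has objective value $\bar\lambda$. $\square$

**Theorem 2.3 (Optimality conditions).** *Let $(Q2P_{\mathbb C})$ and $(D_{\mathbb C})$ be strictly feasible. A point $\bar z$ is optimal for $(Q2P_{\mathbb C})$ if and only if there are $\alpha,\beta\ge0$ with*

$$A_3-\alpha A_1-\beta A_2\succeq0,\qquad (A_3-\alpha A_1-\beta A_2)\bar z+b_3-\alpha b_1-\beta b_2=0, \tag{4}$$

$$f_1(\bar z)\ge0,\qquad f_2(\bar z)\ge0,\qquad \alpha f_1(\bar z)=\beta f_2(\bar z)=0. \tag{5}$$

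*When $\bar z$ is optimal, $(\alpha,\beta)$ may be taken from any optimal solution of $(D_{\mathbb C})$.*

**Proof:** Condition (4) says precisely that $\bar z$ minimizes $L=f_3-\alpha f_1-\beta f_2$ over $\mathbb C^n$. If (4) and (5) hold, then $\bar z$ is feasible and $f_3(z)\ge L(z)\ge L(\bar z)=f_3(\bar z)$ for every feasible $z$.

Conversely, let $\bar z$ be optimal and let $(\lambda,\alpha,\beta)$ be dual optimal. Then $L\ge\lambda$ everywhere, while $\lambda=f_3(\bar z)\ge L(\bar z)$. Hence $\bar z$ minimizes $L$ and $L(\bar z)=f_3(\bar z)$, which gives (4) and (5). $\square$

## 3 Real Variables

Now let the data be real. The dual $(D_{\mathbb R})$ of $(Q2P_{\mathbb R})$ coincides with $(D_{\mathbb C})$, and $(SDR_{\mathbb R})$ is $(SDR_{\mathbb C})$ restricted to real matrices.

Beck and Eldar [4, Theorem 4.4] prove the theorem below under the additional assumption that some linear combination of $A_1$ and $A_2$ is positive definite. They use Polyak's convexity theorem and an extension of Finsler's theorem. The additional assumption is known to be unnecessary, by the gap test of Cheng and Martins [7], which extends that of Ai and Zhang [2].

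We argue directly, using two known observations. Dual strict feasibility supplies definiteness on the relevant null space (compare [1, Lemma 3.3]). Also, the points with parameters $t$ and $-1/t$ on a suitable line can be paired, as in the rotation of Sturm and Zhang [14].

**Theorem 3.1 (A sufficient condition for zero gap).** *Let $(Q2P_{\mathbb R})$ and $(D_{\mathbb R})$ be strictly feasible, let $(\bar\lambda,\bar\alpha,\bar\beta)$ be optimal for $(D_{\mathbb R})$, and put $\bar A=A_3-\bar\alpha A_1-\bar\beta A_2$. If $\dim\mathcal N(\bar A)\ne1$, then $(Q2P_{\mathbb C})$ has a real optimal solution and*

$$\operatorname{val}(Q2P_{\mathbb R})=\operatorname{val}(D_{\mathbb R})=\operatorname{val}(SDR_{\mathbb R}).$$

**Proof:** We have $\operatorname{val}(SDR_{\mathbb C})\le\operatorname{val}(SDR_{\mathbb R})\le\operatorname{val}(Q2P_{\mathbb R})$. By Theorem 2.2 it is therefore enough to find a real optimal solution of $(Q2P_{\mathbb C})$.

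Let $\bar z=x+iy$ be optimal, with $x,y\in\mathbb R^n$. We may assume that $y\ne0$. By (4) with the multipliers $\bar\alpha,\bar\beta$, the vector $y$ lies in $V=\mathcal N(\bar A)\subseteq\mathbb R^n$, so $\dim V\ge2$. Moreover, every point of $x+V$ satisfies (4). By Theorem 2.3, it suffices to find in $x+V$ a common zero of

$$g_1=f_1-f_1(\bar z)\qquad\text{and}\qquad g_2=f_2-f_2(\bar z).$$

Since $f_j(\bar z)=f_j(x)+y^TA_jy$, for real $t$ we have

$$g_j(x+ty)=(t^2-1)\,y^TA_jy+2t\,(A_jx+b_j)^Ty,$$

and consequently

$$g_j(x-t^{-1}y)=-t^{-2}g_j(x+ty),\qquad t\ne0. \tag{6}$$

With $\tilde\alpha,\tilde\beta$ as in (3), put $\sigma=\bar\alpha-\tilde\alpha$ and $\tau=\bar\beta-\tilde\beta$, and define

$$p=\sigma g_1+\tau g_2,\qquad r=\tau g_1-\sigma g_2.$$

The quadratic part of $p$ has matrix $\sigma A_1+\tau A_2=\tilde A-\bar A$, which is positive definite on $V$. In particular $(\sigma,\tau)\ne(0,0)$, so a common zero of $p$ and $r$ is a common zero of $g_1$ and $g_2$.

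As $p(x)=-y^T\tilde Ay<0$, the set

$$\Gamma=\{\xi\in x+V:p(\xi)=0\}$$

is the boundary of an ellipsoid in $x+V$ with $x$ in its interior. It is connected because $\dim V\ge2$. It contains $x+ty$ for some $t>0$. By (6) it also contains $x-t^{-1}y$, and the values of $r$ at these two points have nonpositive product. Hence $r$ vanishes somewhere on $\Gamma$. $\square$

## A The Case of a Single Constraint

For two forms, the proof of Lemma 2.1 with $\Phi=e^{q_1}+e^{q_2}$ needs no change of phase. Subtracting a multiple of $u$ gives one equation in (1), and $Su=0$ gives the other. The argument is then valid over $\mathbb R$ and proves Yuan's lemma [16]: if two real quadratic forms are never both negative, some convex combination of them is positive semidefinite.

The proof of Theorem 2.1, with $f_2$ omitted, now gives the classical S-lemma and strong duality for a strictly feasible real problem with one quadratic inequality constraint. See [11, 13] for earlier treatments of that problem.

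## References

[1] W. Ai, W. Liang, and J. Yuan. On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints. *Math. Program.*, 211:5–48, 2025. Numbering follows arXiv:2304.04174.

[2] W. Ai and S. Zhang. Strong duality for the CDT subproblem: a necessary and sufficient condition. *SIAM J. Optim.*, 19(4):1735–1756, 2009.

[3] A. V. Arutyunov. *Optimality Conditions: Abnormal and Degenerate Problems.* Kluwer, 2000.

[4] A. Beck and Y. C. Eldar. Strong duality in nonconvex quadratic optimization with two quadratic constraints. CCIT Report 546, Technion, 2005; *SIAM J. Optim.*, 17:844–860, 2006. Numbering follows the report.

[5] J. M. Borwein and A. S. Lewis. *Convex Analysis and Nonlinear Optimization.* Springer, second edition, 2006.

[6] N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 73:581–608, 2020.

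[7] S. Cheng and N. C. Martins. An optimality gap test for a semidefinite relaxation of a quadratic program with two quadratic constraints. arXiv:1907.02989, 2019.

[8] A. L. Fradkov and V. A. Yakubovich. The S-procedure and duality relations in nonconvex problems of quadratic programming. *Vestnik Leningrad. Univ.*, (1):81–87, 1973.

[9] K. Gustafson. The Toeplitz–Hausdorff theorem for linear operators. *Proc. Amer. Math. Soc.*, 25:203–204, 1970.

[10] Y. Huang and S. Zhang. Complex matrix decomposition and quadratic programming. *Math. Oper. Res.*, 32(3):758–768, 2007.

[11] J. J. Moré. Generalizations of the trust region problem. *Optim. Methods Softw.*, 2:189–209, 1993.

[12] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.

[13] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Rev.*, 49(3):371–418, 2007.

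[14] J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Math. Oper. Res.*, 28(2):246–267, 2003.

[15] H. N. Tuan and N. Q. Huy. Hidden convexity of the joint range of three quadratic forms and applications. arXiv:2610.30706, 2026.

[16] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Math. Program.*, 47:53–63, 1990.
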